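# What Does Monte Carlo Evaluation Cost in Sample-Based Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon Markov decision process with $S$ states, $A$ actions and horizon $H$, natural policy gradient (NPG) with one-step evaluation is known to need fewer samples than backward induction with Monte Carlo evaluation. The two procedures differ in both their update and their feedback. Which difference is responsible? We answer this question for an agent that sees the state only at every $k$-th horizon. The case $k=1$ is the generative model, and $k=H-1$ is Monte Carlo evaluation. We prove that the minimax number of transitions for an expected optimality gap of $\varepsilon$ is $\Theta(SAH^4k^2/\varepsilon^2)$ whenever $k\le SA^{O(1)}$. For larger $k$, our bounds differ by a factor $O(\log k)$. The lower bound covers every adaptive agent, and the upper bound is attained both with NPG updates and with hard-max updates. In particular, the $H^6$ barrier previously proved for one implementation of backward induction applies to every method that sees only Monte Carlo returns.

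## 1 Introduction

A sample-based policy optimization method has two components: an evaluation step that estimates action values, and an update that turns the estimates into a policy. Evaluation may bootstrap after one transition, wait for a complete return, or do something in between. The update may be gradual, as in NPG (Kakade, 2001), or greedy, as in backward induction.

Anonymous (2026) proved three bounds on the number of sampled transitions. Every agent needs $\Omega(SAH^4/\varepsilon^2)$. NPG with one-step evaluation needs at most $O(SAH^5\log A/\varepsilon^2)$. One sweep of backward induction, with equally many fresh rollouts per action, needs $\Omega(SAH^6/\varepsilon^2)$. This separation concerns two particular algorithms. It leaves open whether a better update, adaptive sampling or reuse of rollouts could make Monte Carlo evaluation competitive.

We replace it by a minimax characterization for each length $k$ of the evaluation step. Write

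$$L:=1+\big\lceil \log_A\max\{1,k/S\}\big\rceil ,$$

so that $L=1$ when $k\le S$, and $L\le 2+\log_2k$ always. Our contributions are the following.

- Theorem 1 shows that every agent with $k$-step access needs $\Omega(SAH^4k^2/(L\varepsilon^2))$ transitions. For complete rollouts this is $\Omega(SAH^6/(L\varepsilon^2))$, whatever the update rule.
- Theorem 2 and Corollary 1 show that $O(SAH^4k^2/\varepsilon^2)$ transitions suffice for every $k$ and every $\varepsilon\in(0,H]$, with no logarithmic factor. The procedure runs a tournament among the actions, using either NPG or hard-max updates. NPG without a tournament costs an extra factor $\log A$.

Up to the factor $L$, the minimax sample requirements are therefore

$$\underbrace{\frac{SAH^4}{\varepsilon^2}}_{\substack{\text{one-step evaluation}\\ k=1}}\ \le\ \underbrace{\frac{SAH^4k^2}{\varepsilon^2}}_{\substack{k\text{-step evaluation}\\ \text{Theorems 1 and 2}}}\ \le\ \underbrace{\frac{SAH^6}{\varepsilon^2}}_{\substack{\text{Monte Carlo evaluation}\\ k=H-1}} .$$

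### 1.1 Related work

Table 1 lists the closest results.

| Result | Feedback | Applies to | Transitions |
|---|---|---|---|
| Li et al. (2024) | $k=1$ | model-based planning | $\widetilde O(SAH^4/\varepsilon^2)$ |
| Anonymous (2026), Theorem 1 | $k=1$ | every agent | $\Omega(SAH^4/\varepsilon^2)$ |
| Anonymous (2026), Corollary 1 | $k=1$ | NPG | $O(SAH^5\log A/\varepsilon^2)$ |
| Barua & Khodadadian (2026) | $k=1$ | NPG | $O(SAH^4\log(2SA)/\varepsilon^2)$ |
| Anonymous (2026), Theorem 3 | $k=H-1$ | one algorithm | $\Omega(SAH^6/\varepsilon^2)$ |
| **Theorem 1** | every $k$ | every agent | $\Omega(SAH^4k^2/(L\varepsilon^2))$ |
| **Corollary 1** | every $k$ | NPG or hard-max tournament | $O(SAH^4k^2/\varepsilon^2)$ |

Table 1: Transition counts for horizon-dependent kernels and rewards in $[0,1]$.

The endpoint $k=1$ is already well understood. Besides the results in the table, the online regret bound of Zamir et al. (2026) gives a rate without logarithms for sufficiently small $\varepsilon$. These upper bounds all use the state after each transition. Our contribution is the dependence on $k$. For $k>1$, we know of no earlier lower bound for all agents beyond the one inherited from $k=1$. Appendix 6.1 discusses further work and the origin of our tools.

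## 2 Preliminaries

### 2.1 Finite-horizon Markov decision process

An MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, and a horizon $H\ge2$. Its kernels are $P^h(\cdot\mid s,a)$ for $h\in[H-1]$, and its rewards are $R^h(s,a)\in[0,1]$ for $h\in[H]$. A Markov policy $\pi=(\pi^1,\dots,\pi^H)$ has value

$$V^{\pi,h}(s):=\mathbb E\Big[\sum_{i=h}^HR^i(S^i,A^i)\,\Big|\,S^h=s\Big].$$

We fix a deterministic policy $\pi^\star$ that is optimal at every $(h,s)$ and write $V^{\star,h}$ for its value. For a distribution $\rho$ on $\mathcal S$, let $V^{\pi,1}(\rho):=\sum_s\rho(s)V^{\pi,1}(s)$.

For a bounded random variable $Y$ and $\nu\neq0$, define the exponential utility and its certainty equivalent by

$$\varphi_\nu(y):=\frac{1-e^{-\nu y}}{\nu},\qquad C_\nu(Y):=-\frac1\nu\log\mathbb E\,e^{-\nu Y}.$$

Thus $\mathbb E\,\varphi_\nu(Y)=\varphi_\nu(C_\nu(Y))$. We call $\nu$ the risk level. It is only an algorithmic device, and the objective remains the expected return.

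### 2.2 Policy update rules

An update chooses an action $\widehat a$ from a set $\mathcal B\subseteq\mathcal A$, where action $a$ has a random payoff $Y_a\in[0,H]$. Its parameters are $(\nu,\kappa,T)$, with $0<\kappa<\nu$ and an integer $T\ge1$. It draws independent copies $Y_t(a)$ of $Y_a$, for $a\in\mathcal B$ and $0\le t<T$, and sets $X_t(a):=\varphi_\nu(Y_t(a))$.

**NPG update:** Start from the uniform distribution $\pi_0$ on $\mathcal B$. With step size $\eta:=\kappa/120$, iterate

$$\pi_{t+1}(a)\propto\pi_t(a)\exp(\eta X_t(a)).$$

Draw $\widehat a$ from $T^{-1}\sum_{t=0}^{T-1}\pi_t$.

**Hard-max update:** For $|\mathcal B|=2$, return a maximizer of $\sum_tX_t(a)$, with ties broken arbitrarily.

**Tournament:** Start with all $A$ actions. In round $r=1,2,\dots$, pair the surviving actions, giving one a bye if their number is odd. Keep one action from each pair by applying an update with fresh samples and parameters

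$$\nu_{(r)}:=\nu-\sum_{j<r}\kappa_{(j)},\qquad \kappa_{(r)}:=\frac\kappa4\Big(\frac34\Big)^{r-1},\qquad T_{(r)}:=\Big\lceil\Big(\frac32\Big)^{r-1}T\Big\rceil .$$

Return the last survivor.

A *selector* is one of three procedures, each with an associated constant $\Lambda$:

- the NPG update on $\mathcal B=\mathcal A$, with $\Lambda:=1200\log A$;
- the tournament with NPG updates, with $\Lambda:=30000$;
- the tournament with hard-max updates, with $\Lambda:=30000$.

We have not optimized constants.

## 3 Sample-based setting and MDP construction

### 3.1 $k$-step access and performance criterion

The rewards and $\rho$ are known, and the kernels are unknown. Fix $k\in[H-1]$. The *checkpoints* are the horizons $1,1+k,1+2k,\dots$ that lie in $[H]$, together with $H$. For $h<H$, let $h^+$ be the first checkpoint after $h$, so $1\le h^+-h\le k$.

A query is a triple $(h,s,\pi)$ with any $h\in[H-1]$, any state $s$ and any Markov policy $\pi$. The oracle runs $\pi$ afresh from $S^h=s$ and returns

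$$\big(G,\ S^{h^+}\big),\qquad G:=\sum_{i=h}^{h^+-1}R^i(S^i,A^i).$$

The query costs $h^+-h$ transitions. Queries may depend on all earlier responses and on internal randomness, and longer rollouts can be formed by chaining them.

For $k=1$ this is the generative model. For $k=H-1$ the agent obtains complete Monte Carlo returns, and also the terminal state. For intermediate $k$, every horizon in a block of length $k$ bootstraps from the end of that block, as in the multi-step targets of Mnih et al. (2016).

An agent has budget $N$ if its total cost is at most $N$ almost surely. It returns a Markov policy $\pi_{\rm out}$, which is judged by the expected gap $\mathbb E[V^{\star,1}(\rho)-V^{\pi_{\rm out},1}(\rho)]$. Let $N_k^\star(\varepsilon)$ be the least budget with which some agent has expected gap at most $\varepsilon$ for every MDP of size $(S,A,H)$ and every $\rho$.

### 3.2 A family of finite-horizon MDPs

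Let $S\ge3$ and $K:=S-2$. The states are decision states $s_1,\dots,s_K$, an idle state $z$, and an absorbing state $g$. The distribution $\rho$ is uniform on the decision states. Define

$$d:=\min\{k,\lfloor H/2\rfloor\},\quad B:=\Big\lfloor\frac{\lfloor H/2\rfloor}{d}\Big\rfloor,\quad \ell:=\min\{L,\lceil d/4\rceil\},\quad J:=\Big\lfloor\frac{\lceil d/2\rceil}{2\ell-1}\Big\rfloor .$$

Both $B$ and $J$ are at least one, since $2\lceil d/4\rceil-1\le\lceil d/2\rceil$.

**Layout and labels:** The horizons $1,\dots,Bd$ are *active*. Split them into $B$ consecutive *segments* of length $d$. Split the first $J(2\ell-1)$ horizons of each segment into $J$ consecutive *gadgets*, each with positions $1,\dots,2\ell-1$.

A *cell* is a pair $x=(\gamma,i)$ of a gadget $\gamma$ and an index $i\in[K]$. Its label consists of a bit $\xi_x\in\{0,1\}$ and a key $w_x\in\mathcal A^{2\ell-1}$. The triple $(h,s_i,a)$ is a *bonus triple of $x$* if $\xi_x=1$, the horizon $h$ is a position $j\ge\ell$ of $\gamma$, and $a=w_x(j)$.

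**Skeleton:** We first define dynamics on $\mathcal S\setminus\{g\}$. At a position $j<2\ell-1$ of gadget $\gamma$, state $s_i$ stays at $s_i$ under action $w_{(\gamma,i)}(j)$ and moves to $z$ under every other action, while $z$ stays at $z$. At all other horizons, the next state is uniform on the decision states.

**Transitions and rewards:** Let $p:=1/(2H)$ and $0<\alpha\le p$. At an active horizon, a state other than $g$ moves to $g$ with probability $1-(1-p)(1-\alpha)$ on a bonus triple, and with probability $p$ otherwise. If it does not move to $g$, or if the horizon is not active, it follows the skeleton. The rewards are $R^h(s,a):=\mathbf 1\{s=g,\ h>Bd\}$.

The idea is that a correct action changes the outcome probability of a query by about $\alpha$, while that outcome has variance of order $k/H$. The difficulty is that one rollout passes many cells and could test them all at once. Uniform mixing prevents this when $k\le S$. When $S$ is small, the first $\ell-1$ letters of each key, which earn no bonus, prevent it.

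### 3.3 Information-theoretic lower bound

**Theorem 1.** *There is a universal constant $c\in(0,1)$ with the following property. Let $S\ge3$, $A\ge2$, $H\ge2$, $k\in[H-1]$ and $N\ge1$. For every agent with $k$-step access and budget $N$, some MDP of Section 3.2 satisfies*

$$\mathbb E\big[V^{\star,1}(\rho)-V^{\pi_{\rm out},1}(\rho)\big]\ge c\min\Big\{H,\ H^2k\sqrt{\frac{SA}{LN}}\Big\}. \tag{1}$$

*Hence $N_k^\star(\varepsilon)\ge c^2SAH^4k^2/(L\varepsilon^2)$ for $0<\varepsilon<cH$.*

**Remark 1.** *For $k\le S$, the bound does not rely on fixed checkpoints. It also holds if the agent chooses the length of each query, subject to a minimum of $\min\{k,H-h\}$, and sees the accumulated reward and the final state. This covers $k$-step targets with a sliding window.*

Both statements are proved in Appendix 8.

## 4 NPG and backward induction with $k$-step evaluation

### 4.1 Policy evaluation and the update

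Fix $\lambda\in(0,1/H]$ and an integer $T\ge1$. Set

$$\kappa:=\frac{\lambda}{2k},\qquad \nu_h:=\lambda-(h^+-h-1)\kappa,\qquad h\in[H-1]. \tag{2}$$

Then $\lambda/2\le\nu_h-\kappa<\nu_h\le\lambda$.

The procedure builds a deterministic policy $\widehat\pi$ in one backward sweep and stores value estimates $\widehat V$ at the checkpoints. To sample the payoff of action $a$ at $(h,s)$, it queries the policy that takes $a$ and then follows $\widehat\pi$, and forms

$$Y^h(s,a):=G+\widehat V^{h^+}(S^{h^+}). \tag{3}$$

**Algorithm 1** Backward sweep with $k$-step evaluation

*Require:* $k$-step access, a selector, $\lambda$ and $T$.

1. For each $s$, choose $\widehat\pi^H(s)\in\arg\max_aR^H(s,a)$ and set $\widehat V^H(s):=\max_aR^H(s,a)$.
2. For $h=H-1,\dots,1$:
   - For each $s$, obtain $\widehat\pi^h(s)$ from the selector with payoffs (3) and parameters $(\nu_h,\kappa,T)$.
   - If $h$ is a checkpoint, then for each $s$ let $\widehat V^h(s)$ be the mean of $m:=AT$ fresh copies of $Y^h(s,\widehat\pi^h(s))$.
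3. Return $\widehat\pi$.

By backward induction, $Y^h(s,a)\in[0,H-h+1]$.

The schedule (2) is what produces the dependence on $k$. The error of a selection grows with the variance of the action it picks, and these variances need not have a small sum along an optimal trajectory. Lowering the risk level by $\kappa$ raises the certainty equivalent by a multiple of the same variance, which pays for the error. Averaging at a checkpoint then lets the risk level return to $\lambda$. As a result, $\kappa$ can be of order $\lambda/k$ rather than $\lambda/H$.

### 4.2 Expected optimality gap and sample requirement

**Theorem 2.** *For every MDP, every $\rho$, every $k\in[H-1]$ and each of the three selectors, Algorithm 1 uses at most $17SAHkT$ transitions and satisfies*

$$\mathbb E\big[V^{\star,1}(\rho)-V^{\widehat\pi,1}(\rho)\big]\le\frac{\lambda H^2}{4}+\frac{3\Lambda kH}{\lambda T}. \tag{4}$$

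**Corollary 1.** *For $0<\varepsilon\le H$, take $\lambda=\varepsilon/H^2$ and $T=\lceil4\Lambda kH^3/\varepsilon^2\rceil$. The expected gap is then at most $\varepsilon$, and the number of transitions is at most $136\Lambda\,SAH^4k^2/\varepsilon^2$.*

The proofs are in Appendix 9.

### 4.3 Comparison of the sample requirements

For $S\ge3$ and $0<\varepsilon<cH$, Theorem 1 and Corollary 1 give, with a universal constant $c'$,

$$\frac{c^2}{L}\cdot\frac{SAH^4k^2}{\varepsilon^2}\ \le\ N_k^\star(\varepsilon)\ \le\ c'\cdot\frac{SAH^4k^2}{\varepsilon^2}.$$

One factor of $k$ is the length of a query. The other is statistical: since a query costs at most $k$, even the number of queries must be $\Omega(SAH^4k/(L\varepsilon^2))$.

Anonymous (2026) separated two algorithms by a factor of order $H/\log A$. The bounds above separate the two kinds of feedback by a factor of order $H^2$, which is exact up to constants when $H\le S$. For each kind of feedback, NPG and hard-max updates reach the same rate.

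At $k=H-1$, Theorem 1 covers any method that estimates action values from returns alone, with any step sizes, number of sweeps, allocation and reuse of samples. This includes finite-horizon versions of rollout-based policy mirror descent (Lan, 2023; Johnson et al., 2023). It does not cover estimators that read the intermediate states, such as every-visit Monte Carlo, since those have one-step access.

Our NPG procedure differs from that of Anonymous (2026): it treats the horizons one at a time and transforms the returns. We make no new claim about their procedure.

## 5 Conclusion

Bootstrapping only at every $k$-th horizon multiplies the minimax sample requirement by $k^2$, up to the factor $L$. No update rule avoids this cost, and both gradual and greedy updates match it. Two questions remain open. One is whether the factor $L=O(\log k)$ between our bounds can be removed when $k$ is superpolynomially larger than $S$ in terms of $A$. The other is whether the lower bound of Remark 1 is attained with sliding windows.

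## 6 Appendix

### 6.1 Extended related work

**Bootstrapping and rollouts:** Kearns & Singh (2000), Cheikhi & Russo (2023) and Mou & Qian (2024) compare temporal-difference and Monte Carlo estimators, or interpolate between them. They study the evaluation of a fixed policy, whereas we study policy optimization.

**Restricted feedback:** In Efroni et al. (2021), rewards are aggregated but the visited states are seen. Zhuo et al. (2026) hide the states as well, in an online model where every episode begins at the initial state. Our agent may restart anywhere, as rollout-based planners do.

**Origin of the tools:** The absorbing reward state, uniform mixing, and the prior with a null label follow Anonymous (2026), who adapt Kakade (2003). The keys are short versions of the standard combination lock.

Backward policy construction appears in Bagnell et al. (2003) and, for policy gradients, in Klein et al. (2024). The recursion for exponential utility goes back to Howard & Matheson (1972); see also Fei et al. (2021). The NPG half of Lemma 4 is the usual second-order analysis of exponential weights (Cesa-Bianchi et al., 2007). Li et al. (2022) used variance-dependent regret bounds to obtain optimal rates at $k=1$. Tournaments with growing sample sizes come from Feige et al. (1994) and Falahatgar et al. (2017), and they serve the same purpose as median elimination (Even-Dar et al., 2006).

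The ingredients specific to this paper are the bound on the information in one rollout (Lemma 2) and the periodic risk schedule with its analysis (Lemmas 5 and 7).

## 7 Properties of the MDP family

We first record that

$$\frac k2\le d\le k,\qquad Bd\le\frac H2,\qquad BJ\ell\ge\frac H{48},\qquad J\le3KA^{\ell-1}. \tag{5}$$

The first relation uses $\lfloor H/2\rfloor\ge(H-1)/2\ge k/2$, and the second is immediate. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$ and $\lfloor H/2\rfloor\ge H/3$, we have $Bd\ge H/6$ and $J\ge d/(8\ell)$, which give the third. For the fourth, if $\ell=L$ then $J\le k\le SA^{\ell-1}\le3KA^{\ell-1}$. Otherwise $\ell=\lceil d/4\rceil$ and $J\le2\ell/(2\ell-1)\le2$.

We use the following description of the dynamics. Run a Markov policy on the skeleton across $t$ active horizons, and let $Z$ be the number of bonus triples it uses. In the MDP, the probability of entering $g$ during those horizons is

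$$1-(1-p)^t\,\mathbb E(1-\alpha)^Z. \tag{6}$$

For a cell $x=(\gamma,i)$ whose gadget occupies horizons $h_1,\dots,h_{2\ell-1}$, define

$$f_x(\pi,w):=1-\frac1\ell\sum_{j=\ell}^{2\ell-1}\prod_{r=1}^{j}\pi^{h_r}\big(w(r)\mid s_i\big)\in[0,1].$$

If $\xi_x=1$ and $w_x=w$, this is the expected fraction of the $\ell$ bonuses of $x$ that a skeleton path misses after entering $\gamma$ at $s_i$. Write $\operatorname{avg}_w$ for the uniform average over keys. For every fixed $\pi$,

$$\operatorname{avg}_w f_x(\pi,w)=1-\frac1\ell\sum_{j=\ell}^{2\ell-1}A^{-j}\ge\frac12. \tag{7}$$

**Lemma 1.** *For all labels and every Markov policy $\pi$,*

$$V^{\star,1}(\rho)-V^{\pi,1}(\rho)\ge\frac{\alpha\ell H}{4K}\sum_x\xi_xf_x(\pi,w_x).$$

*Proof.* Let $\pi^\circ$ play the key in every cell. Let $Z$ and $Z^\circ$ count the bonuses on skeleton paths of $\pi$ and $\pi^\circ$ started from $\rho$. Under every policy, the states at which the gadgets are entered are independent and uniform. Couple the two paths so that these states agree. Then $Z\le Z^\circ\le Bd$ and

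$$\mathbb E[Z^\circ-Z]=\frac\ell K\sum_x\xi_xf_x(\pi,w_x).$$

The return is $H-Bd$ if $g$ is entered, and zero otherwise. By (6),

$$\begin{aligned}V^{\pi^\circ,1}(\rho)-V^{\pi,1}(\rho)&=(H-Bd)(1-p)^{Bd}\,\mathbb E\big[(1-\alpha)^Z-(1-\alpha)^{Z^\circ}\big]\\&\ge\frac H2(1-p)^{Bd}(1-\alpha)^{Bd}\,\alpha\,\mathbb E[Z^\circ-Z].\end{aligned}$$

Finally, $(1-p)^{Bd}(1-\alpha)^{Bd}\ge1-Bd(p+\alpha)\ge1/2$. □

The next lemma bounds the total information that one query carries about all cells. Let $u$ be a query with a deterministic policy and cost $n(u)$. Fix a cell $x$ and the labels of all other cells. Write $P_0^u$ for the law of the response when $\xi_x=0$, and $P_w^u$ for its law when $\xi_x=1$ and $w_x=w$.

**Lemma 2.** *The law $P_0^u$ does not depend on $w_x$. Moreover, there are numbers $I_x(u)\ge0$, independent of all labels, such that*

$$\operatorname{avg}_wD_{\rm KL}(P_0^u\|P_w^u)\le I_x(u),\qquad \sum_xI_x(u)\le\frac{576\,\alpha^2H}{d^2A}\,n(u).$$

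*Proof.* Either $d=k$, in which case each segment ends just before a checkpoint, or $d<k$ and $B=1$. In both cases a query meets at most one segment and runs to the end of that segment. If it starts at $g$ or outside the gadgets, its law does not depend on the labels, and we set $I_x(u)=0$.

Consider any other query. The number $t$ of active horizons it crosses satisfies $n(u)\ge t\ge\lfloor d/2\rfloor+1\ge d/2$. Its last skeleton transition is uniform. Hence the response is $((h^+-1-Bd)_+,\,g)$ with the probability $q$ given by (6), and otherwise it consists of $G=0$ and a uniform decision state. The divergence between two response laws is therefore a divergence between Bernoulli laws.

Since $t\le H/2$,

$$q\le t(p+\alpha)\le\frac12,\qquad q\ge1-(1-p)^t\ge tp(1-tp)\ge\frac{3t}{8H}.$$

Thus $q(1-q)\ge t/(6H)$ for all labels.

Let $x=(\gamma,i)$ and write $Z=Z_x+Z'$, where $Z_x$ counts the bonuses of $x$. Within $\gamma$, state $s_i$ leads only to $s_i$ or $z$, and the state is redrawn when $\gamma$ ends. So the law of $Z'$ does not depend on the label of $x$, which proves the first claim.

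Let $q_0$ and $q_w$ be the values of $q$ under $P_0^u$ and $P_w^u$. By (6),

$$0\le q_w-q_0=(1-p)^t\,\mathbb E_w\big[(1-\alpha)^{Z'}\big(1-(1-\alpha)^{Z_x}\big)\big]\le\alpha\,\mathbb E_wZ_x .$$

Bounding the KL divergence by the $\chi^2$ divergence gives

$$D_{\rm KL}(P_0^u\|P_w^u)\le\frac{(q_w-q_0)^2}{q_w(1-q_w)}\le\frac{6H\alpha^2}{t}\,(\mathbb E_wZ_x)^2. \tag{8}$$

We now average over $w$, using $\sum_{r\ge1}(2r-1)A^{-r}\le6/A$. There are three cases.

- *The query starts at $s_i$, at some position $j$ of $\gamma$.* The event $Z_x\ge r$ requires the policy's actions at $s_i$ to match $r$ consecutive letters of $w$ from position $j$. At most a fraction $A^{-r}$ of the keys do so. Hence $\operatorname{avg}_w(\mathbb E_wZ_x)^2\le6/A$. Put $\beta_x:=1$.
- *The query starts in an earlier gadget of the same segment.* The skeleton path enters $\gamma$ at $s_i$ with probability $1/K$. After that, $Z_x\ge r$ requires matching the first $\ell-1+r$ letters. Hence $\operatorname{avg}_w(\mathbb E_wZ_x)^2\le6/(K^2A^\ell)$. Put $\beta_x:=K^{-2}A^{1-\ell}$.
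- *Otherwise*, $Z_x=0$. Put $\beta_x:=0$.

By (8), the choice $I_x(u):=36H\alpha^2\beta_x/(tA)$ satisfies the first inequality. At most one cell falls under the first case, and at most $JK$ under the second. By (5), $\sum_x\beta_x\le1+J/(KA^{\ell-1})\le4$. Therefore

$$\sum_xI_x(u)\le\frac{288\,\alpha^2H}{dA}, \tag{9}$$

and $n(u)\ge d/2$ completes the proof. □

## 8 Proof of the information-theoretic lower bound

*Proof of Theorem 1.* A trajectory visits each horizon once, so a randomized Markov policy is a mixture of deterministic ones. The agent can draw from this mixture itself. We may therefore assume that all query policies are deterministic.

Choose

$$\alpha:=\min\Big\{\frac1{2H},\ \frac d{700}\sqrt{\frac{KA}{\ell N}}\Big\},$$

and draw all bits and keys independently and uniformly. Let $I_x$ be the sum of $I_x(u)$ over the agent's queries. By Lemma 2, $\sum_xI_x\le576\alpha^2HN/(d^2A)$ almost surely. There are $BJK$ cells, so (5) gives

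$$\frac1{BJK}\sum_x\mathbb E\,I_x\le\frac{576\cdot48\,\ell\alpha^2N}{d^2KA}\le\frac1{16}. \tag{10}$$

Fix $x$ and the other labels. Let $\mathbb P_0$ be the law of the whole interaction, including the output, when $\xi_x=0$. Let $\mathbb P_w$ be its law when $(\xi_x,w_x)=(1,w)$. By Lemma 2, $\mathbb P_0$ does not depend on the key.

The agent makes at most $N$ queries and uses the same rules under both laws. The chain rule for KL divergence and Lemma 2 give

$$\operatorname{avg}_wD_{\rm KL}(\mathbb P_0\|\mathbb P_w)=\mathbb E_0\sum_{\text{queries }u}\operatorname{avg}_wD_{\rm KL}(P_0^u\|P_w^u)\le\mathbb E_0I_x .$$

Since $f_x\in[0,1]$, Pinsker's inequality, Jensen's inequality and (7) imply

$$\operatorname{avg}_w\mathbb E_wf_x(\pi_{\rm out},w)\ge\frac12-\sqrt{\frac{\mathbb E_0I_x}2}.$$

Average over the other labels and use $\mathbb E[I_x\mid\xi_x=0]\le2\,\mathbb EI_x$. This gives

$$\mathbb E\big[\xi_xf_x(\pi_{\rm out},w_x)\big]\ge\frac12\Big(\frac12-\sqrt{\mathbb EI_x}\Big).$$

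By (10) and concavity of the square root, the sum of these terms over $x$ is at least $BJK/8$. Lemma 1 and (5) then show that the expected gap, averaged over the labels, is at least

$$\frac{\alpha H\,BJ\ell}{32}\ge\frac{\alpha H^2}{1536}.$$

Some choice of labels attains at least this average. Because $d\ge k/2$, $K\ge S/3$ and $\ell\le L$,

$$\alpha\ge\frac1{2500}\min\Big\{\frac1H,\ k\sqrt{\frac{SA}{LN}}\Big\}.$$

This proves (1) with $c=1/(4\cdot10^6)$. If the gap is at most $\varepsilon<cH$ on every instance, the minimum in (1) must be its second term. Rearranging gives the bound on $N_k^\star(\varepsilon)$. □

*Proof of Remark 1.* Only Lemma 2 uses the form of the queries. When $k\le S$ we have $\ell=1$, so every skeleton transition is uniform. A query that starts at $g$ or crosses no gadget has a law independent of the labels.

Any other query crosses $t\ge d/2$ active horizons. Indeed, either all its transitions are active, so that $t\ge\min\{k,H-h\}\ge d$, or it crosses a gadget and the rest of that segment. Also $t\le H/2$, so (8) holds as before.

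Take $\beta_x=1$ for the starting cell, if there is one, and $\beta_x=K^{-2}$ for each of the at most $tK$ cells crossed later. Since $K\ge S/3\ge d/3$,

$$\sum_xI_x(u)\le\frac{36\alpha^2H}{A}\Big(\frac1t+\frac1K\Big)\le\frac{180\,\alpha^2H}{dA}.$$

Thus (9) holds, and the rest of the proof is unchanged. □

## 9 Analysis of NPG and backward induction with $k$-step evaluation

### 9.1 Properties of certainty equivalents

**Lemma 3.** *Let $Y\in[0,H]$. The map $\nu\mapsto C_\nu(Y)$ is nonincreasing, and $|C_\nu(Y)-\mathbb EY|\le|\nu|H^2/8$. For $0<\nu'\le\nu\le1/H$,*

$$C_{\nu'}(Y)-C_\nu(Y)\ge\frac{\nu-\nu'}6\operatorname{Var}(Y). \tag{11}$$

*Proof.* The first two claims are the power-mean inequality and Hoeffding's lemma.

For (11), let $\psi(u):=\log\mathbb Ee^{-uY}$. Then $\psi''(u)$ is the variance of $Y$ under the density $e^{-uY-\psi(u)}$. For $0\le u\le1/H$ this density is at least $1/e$. A variance is the minimum over $y$ of the mean of $(Y-y)^2$, so $\psi''(u)\ge\operatorname{Var}(Y)/e$. Hence

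$$-\frac{d}{du}C_u(Y)=\frac{u\psi'(u)-\psi(u)}{u^2}=\frac1{u^2}\int_0^ur\psi''(r)\,dr\ge\frac{\operatorname{Var}(Y)}{2e}.$$

Integrate from $\nu'$ to $\nu$ and use $2e\le6$. □

### 9.2 The updates with sampled payoffs

In this subsection, $0<\kappa<\nu\le\lambda\le1/H$ and $\eta=\kappa/120$. For $a\in\mathcal B$, define

$$C_\nu[a]:=C_\nu(Y_a),\qquad v_a:=\operatorname{Var}(Y_a),\qquad\mu_a:=\mathbb E\varphi_\nu(Y_a),\qquad\delta_a:=\mu_{a^\star}-\mu_a,$$

where $a^\star$ maximizes $\mu_a$. These are deterministic functions of $a$, which we will evaluate at the random action $\widehat a$. On $[0,H]$ we have $1/e\le\varphi_\nu'\le1$. Therefore $X_t(a)\in[0,H]$, $\operatorname{Var}X_t(a)\le v_a$, and

$$\max_bC_\nu[b]-C_\nu[a]\le e\,\delta_a. \tag{12}$$

The next lemma is the only place where the two update rules are treated separately.

**Lemma 4.** *Both the NPG update and the hard-max update satisfy*

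$$\mathbb E\,\delta_{\widehat a}\le2\eta\,\mathbb E\,v_{\widehat a}+\frac{2\log|\mathcal B|}{\eta T}.$$

*Proof.* For NPG, let $\overline X_t(a):=X_t(a)-\mu_{a^\star}$. This shift does not change the iterates, and $|\eta\overline X_t(a)|\le1$. The normalizing constants telescope, and $e^y\le1+y+y^2$ for $|y|\le1$, so

$$\eta\sum_t\overline X_t(a^\star)-\log|\mathcal B|\le\sum_t\log\sum_a\pi_t(a)e^{\eta\overline X_t(a)}\le\sum_{t,a}\pi_t(a)\big(\eta\overline X_t(a)+\eta^2\overline X_t(a)^2\big).$$

The samples of iteration $t$ are independent of $\pi_t$. They satisfy $\mathbb E\overline X_t(a)=-\delta_a$ and $\mathbb E\overline X_t(a)^2\le v_a+H\delta_a$. Taking expectations gives

$$(1-\eta H)\,\mathbb E\delta_{\widehat a}\le\eta\,\mathbb Ev_{\widehat a}+\frac{\log|\mathcal B|}{\eta T}.$$

The claim follows because $\eta H\le1/2$.

For the hard-max update, let $\mathcal B=\{a^\star,a\}$. We may assume $\delta_a>0$. Put $q:=\mathbb P(\widehat a=a)$ and $\sigma^2:=(v_{a^\star}+v_a)/T$. The difference of the two sample means has mean $\delta_a$ and variance at most $\sigma^2$. Cantelli's inequality gives $q\le\sigma^2/(\sigma^2+\delta_a^2)$, that is, $q\delta_a^2\le(1-q)\sigma^2$. Consequently,

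$$(\mathbb E\delta_{\widehat a})^2=q^2\delta_a^2\le q(1-q)\sigma^2\le\frac{(1-q)v_{a^\star}+qv_a}T=\frac{\mathbb Ev_{\widehat a}}T.$$

The arithmetic–geometric mean inequality yields $\mathbb E\delta_{\widehat a}\le2\eta\,\mathbb Ev_{\widehat a}+1/(8\eta T)$, which suffices. □

**Lemma 5.** *Both updates satisfy*

$$\mathbb E\exp\big(-\lambda C_{\nu-\kappa}[\widehat a]\big)\le\exp\Big(-\lambda\max_{a\in\mathcal B}C_\nu[a]+\frac{1200\lambda\log|\mathcal B|}{\kappa T}\Big).$$

*Proof.* Let $x:=\lambda(\max_aC_\nu[a]-C_\nu[\widehat a])$ and $y:=\lambda\kappa v_{\widehat a}/6$. Both lie in $[0,1]$. By (11),

$$\lambda\big(\max_aC_\nu[a]-C_{\nu-\kappa}[\widehat a]\big)\le x-y .$$

On $[0,1]$ we have $e^x\le1+(e-1)x$ and $e^{-y}\le1-y/2$. Together with (12) and $e(e-1)\le5$, this gives

$$e^{x-y}\le1+(e-1)x-\frac y2\le1+5\lambda\delta_{\widehat a}-\frac{\lambda\kappa}{12}v_{\widehat a}.$$

Take expectations and apply Lemma 4. The variance terms cancel because $10\eta=\kappa/12$. What remains is

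$$\mathbb Ee^{x-y}\le1+\frac{1200\lambda\log|\mathcal B|}{\kappa T}\le\exp\Big(\frac{1200\lambda\log|\mathcal B|}{\kappa T}\Big).\qquad\square$$

**Lemma 6.** *Each selector draws at most $16AT$ samples. For every $a\in\mathcal A$, its output satisfies*

$$\mathbb E\exp\big(-\lambda C_{\nu-\kappa}[\widehat a]\big)\le\exp\big(-\lambda C_\nu[a]+\lambda\Delta\big),\qquad\Delta:=\frac\Lambda{\kappa T}.$$

*Proof.* For the first selector this is Lemma 5, with $AT$ samples.

In a tournament, round $r$ is played only if $A/2^{r-1}>1$. It then has $\lceil A/2^{r-1}\rceil\le2A/2^{r-1}$ participants, and $T_{(r)}\le2(3/2)^{r-1}T$. The total number of samples is at most $4AT\sum_{r\ge1}(3/4)^{r-1}=16AT$.

Let $b_0:=a$, and let $b_r$ be the winner of the round-$r$ pair containing $b_{r-1}$. In case of a bye, let $b_r:=b_{r-1}$. The last term of this sequence is $\widehat a$. By Lemma 5, or by monotonicity in case of a bye,

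$$\mathbb E\big[e^{-\lambda C_{\nu_{(r+1)}}[b_r]}\,\big|\,\text{earlier rounds}\big]\le\exp\Big(-\lambda C_{\nu_{(r)}}[b_{r-1}]+\frac{1200\lambda\log2}{\kappa_{(r)}T_{(r)}}\Big).$$

Chain these inequalities. The errors sum to

$$\sum_r\frac{1200\log2}{\kappa_{(r)}T_{(r)}}\le\frac{4800\log2}{\kappa T}\sum_{r\ge1}\Big(\frac89\Big)^{r-1}\le\frac{30000}{\kappa T}.$$

Since $\sum_r\kappa_{(r)}\le\kappa$, the final risk level is at least $\nu-\kappa$. Monotonicity in the risk level completes the proof. □

### 9.3 Properties of policy evaluation and the guarantees

Let $\mathcal F_h$ be the information available before Algorithm 1 samples at horizon $h$. Write $C^h_\nu(s,a)$ for the certainty equivalent of the conditional law of $Y^h(s,a)$ given $\mathcal F_h$. We compare $\widehat V^1$ first with the optimal value and then with the value of $\widehat\pi$.

**Lemma 7.** *For every $s$, $\ \mathbb E\widehat V^1(s)\ge V^{\star,1}(s)-\lambda H^2/8-H\Delta$.*

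*Proof.* Define

$$W^h(s):=\begin{cases}\widehat V^h(s),&h\text{ is a checkpoint},\\ C^h_{\nu_h-\kappa}(s,\widehat\pi^h(s)),&\text{otherwise}.\end{cases}$$

The table $W^{h+1}$ is $\mathcal F_h$-measurable. We claim that, for $h<H$,

$$e^{-\nu_hC^h_{\nu_h}(s,a)}=e^{-\nu_hR^h(s,a)}\sum_{s'}P^h(s'\mid s,a)\,e^{-\nu_hW^{h+1}(s')}.$$

If $h+1$ is a checkpoint, this follows directly from (3). Otherwise $(h+1)^+=h^+$, so (2) gives $\nu_{h+1}-\kappa=\nu_h$, and the claim follows by conditioning on the first transition. Since $\nu_h\le\lambda$, the power-mean inequality yields

$$e^{-\lambda C^h_{\nu_h}(s,a)}\le e^{-\lambda R^h(s,a)}\sum_{s'}P^h(s'\mid s,a)\,e^{-\lambda W^{h+1}(s')}. \tag{13}$$

Next, for every $h<H$,

$$\mathbb E\big[e^{-\lambda W^h(s)}\mid\mathcal F_h,\widehat\pi^h\big]\le\exp\big(-\lambda C^h_{\nu_h-\kappa}(s,\widehat\pi^h(s))\big). \tag{14}$$

Away from checkpoints, this is an equality. At a checkpoint, $W^h(s)$ is a mean of $m\ge2$ conditionally independent payoffs, so the left side equals $\exp(-\lambda C^h_{\lambda/m}(s,\widehat\pi^h(s)))$. Then (14) follows from $\lambda/m\le\lambda/2\le\nu_h-\kappa$.

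Let $a=\pi^{\star,h}(s)$, which is not random. Combine (14), Lemma 6 conditionally on $\mathcal F_h$, and (13):

$$\mathbb Ee^{-\lambda W^h(s)}\le e^{\lambda\Delta}e^{-\lambda R^h(s,a)}\sum_{s'}P^h(s'\mid s,a)\,\mathbb Ee^{-\lambda W^{h+1}(s')}.$$

At the last horizon, $W^H(s)=R^H(s,\pi^{\star,H}(s))$. Iterating therefore gives

$$C_\lambda(\widehat V^1(s))\ge C_\lambda(\Gamma^\star)-H\Delta,$$

where $\Gamma^\star$ is the total return of $\pi^\star$ from $(1,s)$. By Jensen's inequality, the left side is at most $\mathbb E\widehat V^1(s)$. By Lemma 3, $C_\lambda(\Gamma^\star)\ge V^{\star,1}(s)-\lambda H^2/8$. □

The policy may steer toward states whose values are overestimated. The next lemma bounds this bias without a union bound over states.

**Lemma 8.** *For every $s$, $\ \mathbb E\widehat V^1(s)\le\mathbb EV^{\widehat\pi,1}(s)+\lambda H^2/8+H/(\lambda T)$.*

*Proof.* For a checkpoint $h$, let $U^h(s)$ be $C_{-\lambda}$ of the total return of $\widehat\pi$ from $(h,s)$, computed with $\widehat\pi$ held fixed. Put $D^h:=\widehat V^h-U^h$, so that $D^H=0$.

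Fix a checkpoint $h<H$ and condition on $(\mathcal F_h,\widehat\pi^h)$. This determines $U^h$, $U^{h^+}$ and $D^{h^+}$. Let $\overline{\mathbb E}$ denote expectation over one fresh response $(G,S')$ to the query $(h,s,\widehat\pi)$, and define

$$\omega:=\exp\big(\lambda(G+U^{h^+}(S')-U^h(s))\big).$$

The Markov property gives $\overline{\mathbb E}\omega=1$, and $\lambda H\le1$ gives $\omega\le e$. Use independence of the $m$ evaluation samples, followed by Jensen's inequality under the density $\omega$:

$$\mathbb E\big[e^{\lambda mD^h(s)}\mid\mathcal F_h,\widehat\pi^h\big]=\Big(\overline{\mathbb E}\big[\omega\,e^{\lambda D^{h^+}(S')}\big]\Big)^m\le e\,\overline{\mathbb E}\big[e^{\lambda mD^{h^+}(S')}\big].$$

Any path of $h^+-h$ transitions is at most $A^{h^+-h}$ times as likely under $\widehat\pi$ as under the uniform policy. The law of $S'$ under the uniform policy does not depend on the data. Taking full expectations therefore gives

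$$\max_s\mathbb Ee^{\lambda mD^h(s)}\le(eA)^{h^+-h}\max_s\mathbb Ee^{\lambda mD^{h^+}(s)}.$$

Hence $\mathbb Ee^{\lambda mD^1(s)}\le(eA)^H$. By Jensen's inequality, $m=AT$ and $1+\log A\le A$,

$$\mathbb ED^1(s)\le\frac{H(1+\log A)}{\lambda AT}\le\frac H{\lambda T}.$$

Finally, Lemma 3 gives $U^1(s)\le V^{\widehat\pi,1}(s)+\lambda H^2/8$. □

*Proof of Theorem 2.* At each pair $(h,s)$, the algorithm makes at most $16AT$ queries for selection and $AT$ for evaluation. Each costs at most $k$, so the total cost is at most $17SAHkT$.

By (2), $\Delta=2\Lambda k/(\lambda T)$. Lemmas 7 and 8 give, for every $s$,

$$\mathbb E\big[V^{\star,1}(s)-V^{\widehat\pi,1}(s)\big]\le\frac{\lambda H^2}4+\frac{2\Lambda kH}{\lambda T}+\frac H{\lambda T}.$$

Since $\Lambda k\ge1$, averaging over $s\sim\rho$ proves (4). □

*Proof of Corollary 1.* The condition $\varepsilon\le H$ ensures $\lambda\le1/H$. The two terms in (4) are at most $\varepsilon/4$ and $3\varepsilon/4$. Because $4\Lambda kH^3/\varepsilon^2\ge1$, we have $T\le8\Lambda kH^3/\varepsilon^2$. Hence $17SAHkT\le136\Lambda\,SAH^4k^2/\varepsilon^2$. □
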